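# Sampling Boosted Densities: Copycat and Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting turns weak real-versus-fake classifiers into an accurate density, but not into a generator. Cranko and Nock (2019) left open whether such densities can be sampled efficiently in large dimension. We settle the question for finitely valued features and black-box classifiers. The cost is governed by the *width* $W$ of the data, the largest $\chi^2$ dependence between a prefix of the features and the remaining ones. Using real observations, any boosted density on $d$ features can be converted into a generator that is as close to the data as the density itself, up to an additive $\varepsilon$ in total variation. Each draw costs $W\cdot\mathrm{poly}(d,1/\varepsilon)$ evaluations of the density, and $\Omega(W)$ are necessary in the worst case. Neither mixing nor any structure of the classifiers is assumed. We also give a booster that needs only polynomial-cost sampling during training. Both algorithms have a step resembling the copycat step of generative trees, on exponentially large trees that are never stored.

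## 1 Introduction

Boosting carries over from classification to density estimation with little loss. One trains a classifier to separate real from fake observations, reweights the model by its output, and repeats (Grover and Ermon, 2018). Cranko and Nock (2019) proved that a weak learning assumption suffices to make the Kullback–Leibler (KL) divergence small in polynomially many rounds. The result, however, is an unnormalised density, and they leave efficient sampling in large dimension as an open problem (their Sections 1 and 4). The problem arises twice: the final model must be sampled, and so must the fakes for each round.

Each known route has a price:

- Rejection sampling is exponential in the divergence from the initial model (Trevisan et al., 2009; Block and Polyanskiy, 2023).
- Markov chains started at the data need the number of slow modes to be small (Koehler et al., 2025).
- Learners for low-rank models query exact values or conditional distributions of the target (Beimel et al., 2000; Mahajan et al., 2023; Liu and Moitra, 2025). A boosted density supplies neither.
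- Backtracking samplers start from approximate prefix marginals (Sinclair and Jerrum, 1989), which are what we lack.
- Additive boosting assumes weak *generators* in place of weak classifiers (Tolstikhin et al., 2017).

Some restriction is unavoidable, since evaluating a distribution can be easier than generating it (Naor, 1996).

The generative trees of Nock and Guillame-Bert (2022) avoid the problem for a single tree. Their *copycat* generator takes over the discriminator's partition and gives each leaf its real mass. Our algorithms have a similar step, which does not need a stored tree. In the complete tree on the first $i$ features, the prefix of one real observation is already a leaf drawn with its real mass. We make three contributions.

**On divergences**, copying two such trees produces a fake that joins the prefix of one real observation to the suffix of another. We call *width* one plus the largest $\chi^2$ divergence of the data from these fakes. It is at most the number of leaves of a generative tree, components of a mixture of products, or states of a hidden Markov model.

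**On sampling**, we convert any unnormalised density into a generator whose cost per draw is linear in the width of the data (Theorem 1). The density's error is inherited with factor one, whatever the dimension. The linear dependence on width is optimal (Theorem 3).

**On training**, we boost weak discriminators into a generator with an exactly computable likelihood, sampling only at polynomial cost along the way (Theorem 2). The weak learner always compares complete real observations with complete fakes.

All proofs are in the Appendix.

## 2 Basic definitions

The domain is $\mathcal X=\Sigma^d$, where $\Sigma$ has $k\ge2$ elements. Cut $i\in\{0,\dots,d\}$ writes an observation as $x=ab$, with prefix $a=x_{\le i}$ and suffix $b=x_{>i}$. A measure $\mu$ has total mass $\|\mu\|$ and marginals
$$\mu_i(a)=\sum_b\mu(ab),\qquad \mu^i(b)=\sum_a\mu(ab).$$
Minima and inequalities between measures are pointwise, $z_+=\max\{z,0\}$, and logarithms are natural. For distributions, $\mathrm{TV}(\mu,\mu')=1-\|\min\{\mu,\mu'\}\|$.

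Real observations are independent draws from $P$. A *boosted density* is $Q=F/Z$, where $F=\exp(\sum_t\alpha_th_t)$, the $h_t$ are classifiers, and $Z=\|F\|$ is unknown. We only evaluate $F$ pointwise, so any nonnegative, nonzero $F$ is allowed. Arithmetic and elementary random draws have unit cost.

A generator is trained and then frozen. We write $G$ for the law of its output *given the outcome of training*, and $\mathbb E$ for expectation over training. Replaying the training sample therefore does not make $\mathbb E\,\mathrm{TV}(P,G)$ small.

## 3 Models

**Architectures.** Our generators live on the complete $k$-ary tree whose nodes are the prefixes.

**Definition 1.** A **pool** at cut $i$ is a measure $\omega_i$ on $\Sigma^{d-i}$, stored as a list of weighted suffixes. The pool $\omega_d$ is the unit mass on the empty word. A **pooled tree** consists of $F$ and pools $\omega_0,\dots,\omega_d$. The **score** of node $a\in\Sigma^i$ is
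$$V_i(a)=\sum_b\omega_i(b)F(ab).$$

Thus $V_d=F$, and $V_0$ is a number. A score costs one evaluation of $F$ per suffix in the pool.

**Access routine.** Generation has two parameters, $\nu$ and $L$.

1. Put a Poisson$(\nu)$ number of particles at the root.
2. For $i=0,\dots,d-1$, each particle at $a\in\Sigma^i$ creates a Poisson$(V_{i+1}(a\sigma)/V_i(a))$ number of particles at each child $a\sigma$, independently.
3. Return the position of a uniformly chosen particle of depth $d$.

The routine returns a fixed default word if $V_0=0$, if the population dies out, or as soon as more than $L$ particles have been created. Such branching searches are classical (Aldous and Vazirani, 1994). The difficulty is to obtain scores that guide them.

## 4 Divergences involved

**Copycat.** Let $\lambda(x)$ be the leaf of a tree reached by $x$. Copying this tree replaces a measure $\mu$ by
$$x\mapsto P(\lambda(x))\,\frac{\mu(x)}{\mu(\lambda(x))}$$
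on leaves of positive $\mu$-mass. Start from the uniform distribution, copy the complete tree on the first $i$ features, and then copy the one on the remaining features. The result is the **splice**
$$S_i(ab)=P_i(a)P^i(b),$$
which can be sampled from two real observations.

**Definition 2.** The **width** of a distribution $P$ is
$$\mathrm{wd}(P)=\max_i\big(1+\chi^2(P\|S_i)\big)=\max_i\sum_{ab:\,P(ab)>0}\frac{P(ab)^2}{P_i(a)P^i(b)}.$$

**Lemma 1.** *If the matrix $(P(ab))_{a,b}$ has rank at most $r$ at every cut, then $\mathrm{wd}(P)\le r$.*

Proof in Appendix I.1. The lemma covers hidden Markov models with $r$ states. It also covers mixtures of $r$ products and generative trees with $r$ leaves, in any order of the features.

**Remark 1.** Small width requires neither small rank nor few modes. If $R/c\le P\le cR$, then $\mathrm{wd}(P)\le c^4\,\mathrm{wd}(R)$, whatever the rank of $P$. The uniform distribution on binary words with $x_{2j-1}=x_{2j}$ for all $j$ has width $2$. Yet it has $2^{d/2}$ modes, isolated under single-feature moves, and its KL divergence from the uniform distribution is linear in $d$.

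## 5 Training the generator

### 5.1 Copycat training from a boosted density

We build the pools from the last feature to the first. Real prefixes decide which suffixes are worth keeping.

> **Algorithm 1: CopycatPools$(F,m)$**
>
> For $i=d-1,\dots,0$:
>
> **Step 1 (extend).** Set $\bar\omega(\sigma b)=\omega_{i+1}(b)$ for all $\sigma\in\Sigma$. Write $\bar V(a)=\sum_b\bar\omega(b)F(ab)$.
>
> **Step 2 (copy).** Draw $m$ fresh real observations. For each, let $a$ be its prefix of length $i$. If $\bar V(a)>0$, draw one suffix $b$ with probability $\bar\omega(b)F(ab)/\bar V(a)$ and mark it.
>
> **Step 3 (thin).** For marked $b$, set $\omega_i(b)=\bar\omega(b)$. For each unmarked $b$ independently, set $\omega_i(b)=2k\,\bar\omega(b)$ with probability $1/(2k)$, and $\omega_i(b)=0$ otherwise.

Step 2 samples the copycat of the measure $\bar\omega(b)F(ab)$ on the prefix tree. Step 3 is the Russian roulette of Monte Carlo transport (Kahn and Harris, 1951). Nested lists of suffixes also appear in tensor cross approximation (Oseledets and Tyrtyshnikov, 2010), and level-by-level sample pools in counting for explicit automata (Arenas et al., 2021). Here no structure of $F$ is available.

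The laws of the pools and of the output do not change when $F$ is rescaled. The next two lemmas therefore take $F=Q$. The first says that the pools preserve whatever the model and the data share with a distribution of small width.

**Lemma 2.** *Let $R$ be a distribution with $\mathrm{wd}(R)\le W$, let $0\le B\le\min\{Q,P,R\}$, and let $m\ge2kW/\eta^5$ for some $\eta>0$. Define*
$$\Delta_i=\sum_a\Big(B_i(a)-\sum_b\omega_i(b)B(ab)\Big)_+.$$
*For every cut $i$ and suffix $b$,*
$$\mathbb E\,\omega_i(b)=1,\qquad \mathbb E\,|\mathrm{supp}\,\omega_i|\le2m,\qquad \mathbb E\,\Delta_i\le4(d-i)\eta.$$

Proof in Appendix I.2. The guarantee is one-sided: the rest of $Q$ may inflate scores, at different nodes for different cuts. The usual analysis of a single walk down the tree would pay for this once per feature. The branching routine only needs scores that are not too small.

**Lemma 3.** *Fix the pools, and let $G^\circ$ be the law of the access routine with $L=\infty$. If every prefix of $x$ has a positive score, then*
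$$G^\circ(x)\ \ge\ Q(x)\left(1+\frac{V_0}{\nu}\sum_{i=0}^d\frac{Q_i(x_{\le i})}{V_i(x_{\le i})}\right)^{-1}.$$

The proof, in Appendix I.3, is a size-biasing argument in the manner of Lyons et al. (1995). Given $W,\Lambda\ge1$ and $\varepsilon\in(0,1)$, fix
$$\eta=\frac{\varepsilon}{8\Lambda d(d+1)},\quad m=\Big\lceil\frac{2kW}{\eta^5}\Big\rceil,\quad \nu=\frac{4(d+1)}{\varepsilon},\quad L=\Big\lceil\frac{64(d+1)^2}{\varepsilon^3}\Big\rceil.\tag{1}$$

**Theorem 1.** *Let $P$ and $F$ be arbitrary, and train with the parameters (1). For every distribution $R$ of width at most $W$,*
$$\mathbb E\sum_x\big(\min\{Q,\Lambda P,\Lambda R\}(x)-G(x)\big)_+\le\varepsilon.\tag{2}$$
*In particular,*
$$\max\big\{\mathbb E\,\mathrm{TV}(P,G),\ \mathbb E\,\mathrm{TV}(Q,G)\big\}\le\mathrm{TV}(P,Q)+\mathrm{TV}(P,R)+\varepsilon.\tag{3}$$
*Training uses $dm$ real observations and an expected $O(kdm^2)$ evaluations of $F$. Each draw uses no real data and at most $q$ evaluations, where $q$ is fixed by training and*
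$$\mathbb E\,q\le2kdLm=W\cdot\mathrm{poly}(d,k,\Lambda,1/\varepsilon).$$

Proof in Appendix I.4. The algorithm does not know $R$. When $\mathrm{wd}(P)\le W$, taking $R=P$ gives three consequences.

- A boosting guarantee $\mathrm{KL}(P\|Q)\le\varrho$ gives a generator with $\mathbb E\,\mathrm{TV}(P,G)\le\sqrt{\varrho/2}+\varepsilon$, by Pinsker's inequality.
- If $Q\le\Lambda P$, then (2) gives $\mathbb E\,\mathrm{TV}(Q,G)\le\varepsilon$, so the model itself is sampled to any accuracy.
- In the terminology of Kearns et al. (1994), a class of polynomial width that is learnable in total variation with an evaluator is learnable in total variation with a generator.

### 5.2 Adversarial training from weak discriminators

Theorem 1 does not supply fakes for the early rounds of boosting, whose models share almost no mass with the data. We avoid these models by starting from the splices.

**Definition 3 ($(\tau,\gamma)$-WLA).** Let $\tau,\gamma\in(0,1]$. A weak learner has sample access to $P$ and to a fake distribution $N$. It meets the **weak learning assumption** if, at each call, it either returns $h:\mathcal X\to[0,1]$ with $\mathbb E_Ph-\mathbb E_Nh\ge\gamma$ or passes, and it passes only when $\mathrm{TV}(P,N)\le\tau$.

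For a confidence parameter $\delta\in(0,1)$, set
$$K=\frac{8W}{\gamma},\qquad T=\frac{32(2+\log W)}{\gamma^2},\qquad \kappa=\frac{256W^3}{\gamma},\qquad n=\Big\lceil\frac8{\gamma^2}\log\frac{2d(T+1)}\delta\Big\rceil.$$

> **Algorithm 2: SpliceBoost**
>
> Set $w_0\equiv1$. For each cut $i=1,\dots,d-1$, start from $H\equiv-\log(K-1)$ and repeat:
>
> **Step 1.** Let $w=1/(1+e^{-H})$ and $N\propto wS_i$. A fake is drawn by accepting a splice $x$ with probability $w(x)$.
>
> **Step 2.** Call the weak learner. If it passes, set $w_i=w$ and go to the next cut.
>
> **Step 3.** Let $\hat\mu$ be the mean of the returned $h$ on $n$ fresh real observations. Add $(\gamma/4)(h-\hat\mu+\gamma/2)$ to $H$.

We then store $J$ fresh real observations $y^1,\dots,y^J$. The generator walks down the prefix tree, and leaves node $a\in\Sigma^i$ by arc $\sigma$ with probability
$$G(\sigma\mid a)\ \propto\ \sum_{j=1}^J w_i\big(a\,y^j_{>i}\big)\,\mathbf 1[y^j_{i+1}=\sigma].\tag{4}$$
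This is a generative tree whose arc probabilities are computed on demand. Boosting with bounded weights goes back to Impagliazzo (1995). Estimating conditional expectations from a real-versus-splice classifier and stored landmarks is due to Tosh et al. (2021).

**Theorem 2.** *Suppose $\mathrm{wd}(P)\le W$, the $(\tau,\gamma)$-WLA holds, and $J\ge k\kappa d^2/\varepsilon^2$. With probability at least $1-\delta$ over Algorithm 2:*

1. *each cut uses at most $T$ weak classifiers;*
2. *each fake costs at most $\kappa$ splices in expectation;*
3. *the generator (4) satisfies $\mathbb E\,\mathrm{TV}(P,G)\le2d\tau+\varepsilon$, the expectation being over the landmarks.*

*On this event, drawing from $G$ or computing $G(x)$ exactly takes at most $dJT$ evaluations of weak classifiers.*

Proof in Appendix I.5.

**Remark 2.** The classifier $\mathbf 1[P>N]$ has advantage $\mathrm{TV}(P,N)$. For hidden Markov models and mixtures of products, it is computed from $H(x)$ and three tractable probabilities. Suitable small classifiers thus exist for these targets, and the WLA is the assumption that the weak learner finds one.

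### 5.3 What no generator can do

The next result is a query version of the cryptographic obstruction of Naor (1996), scaled to a prescribed width.

**Theorem 3.** *Let $\Sigma=\{0,1\}$ and $W=2^s$, for an integer $1\le s\le d/2$. There is a family of pairs $(P,F)$ with $\mathrm{wd}(P)\le W$ and $\mathrm{TV}(P,Q)\le2^{-d}$, where $F=e^{2dh}$ for one binary classifier $h$, with the following property.*

*Suppose an algorithm uses $t$ real observations and evaluations of $F$ in training, and its frozen generator makes at most $q$ evaluations per draw. If $\mathbb E\,t\le\bar t$ and $\mathbb E\,q\le\bar q$ on every pair, then on some pair*
$$\mathbb E\,\mathrm{TV}(P,G)\ge1-\frac{\bar t}{2^{d/2}}-\frac{\bar q+1}{W}.$$

Proof in Appendix I.6. Even with a training budget of $2^{d/2}/4$, error $1/2$ requires $\bar q\ge W/4-1$. Taking $s$ proportional to $d$ rules out an efficient black-box sampler for all boosted densities.

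## 6 Discussion and Conclusion

Theorems 1 and 3 answer the sampling question in the black-box model. With polynomial training, accurate boosted densities can be sampled in polynomial time for all data of width at most $W(d)$ if and only if $W(d)$ is polynomially bounded. The condition bears on the data alone, so the same sampler serves any energy-based model.

The answer has limits. The lower bound is a worst case over distributions of a given width, and a particular wide distribution may be easy for other reasons. Features take finitely many values, and their order is given. The exponents in (1) are large, and we make no experimental claim. Finally, Theorem 2 loses a factor of order $d$ relative to the weak learner's threshold $\tau$, whereas Theorem 1 has no such loss. We do not know whether that factor is necessary in training.

# Appendix

## I Appendix on proofs

### I.1 Proof of Lemma 1

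Fix a cut and discard rows and columns of mass zero. The matrix with entries $P(ab)/\sqrt{P_i(a)P^i(b)}$ has rank at most $r$. By Cauchy–Schwarz under $P$,
$$\sum_{a,b}P(ab)\frac{u_a}{\sqrt{P_i(a)}}\frac{v_b}{\sqrt{P^i(b)}}\le\|u\|_2\|v\|_2,$$
so its singular values are at most one. Its squared Frobenius norm, which is the sum in Definition 2, is therefore at most $r$. ∎

### I.2 Proof of Lemma 2

**Means and sizes.** Consider iteration $i$, and put $\xi_b=\omega_i(b)/\bar\omega(b)$ on the support of $\bar\omega$. Given $\bar\omega$ and the marks, the $\xi_b$ are independent with mean one. Their variance is $0$ for marked $b$ and $2k-1$ otherwise. Downward induction gives
$$\mathbb E\,\omega_i(b)=\mathbb E\,\bar\omega(b)=1\quad\text{for every }b\in\Sigma^{d-i}.\tag{5}$$
The support sizes $s_i$ satisfy $s_d=1$ and $\mathbb E s_i\le m+\mathbb E s_{i+1}/2$. Hence $\mathbb E s_i\le2m$.

Given $\bar\omega$, one trial of Step 2 marks $b$ with probability
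$$\pi(b)=\sum_{a:\,\bar V(a)>0}\frac{P_i(a)}{\bar V(a)}\,\bar\omega(b)Q(ab).$$
Since $(1-\pi(b))^m\le1/(m\pi(b))$, any coefficients $c_b$ that are fixed by $\bar\omega$ and vanish where $\pi(b)=0$ satisfy
$$\mathbb E\Big[\Big(\sum_b(\xi_b-1)c_b\Big)^2\,\Big|\,\bar\omega\Big]\le\frac{2k}m\sum_{b:\,\pi(b)>0}\frac{c_b^2}{\pi(b)}.\tag{6}$$

**The mass to preserve.** As $\Delta_d=0$, it remains to prove $\mathbb E\Delta_i\le\mathbb E\Delta_{i+1}+4\eta$. Take the matrix $\bar\omega(b)B(ab)$, and scale down each row $a$ whose sum exceeds $B_i(a)$ until its sum is $B_i(a)$. Call the result $\Gamma$. Subadditivity of the positive part over feature $i+1$ gives
$$\sum_a\Big(B_i(a)-\sum_b\Gamma(a,b)\Big)=\sum_a\Big(B_i(a)-\sum_b\bar\omega(b)B(ab)\Big)_+\le\Delta_{i+1}.\tag{7}$$

**Three erasures.** We set parts of $\Gamma$ to zero, in the following order.

(a) Erase the rows with $P_i(a)<\eta\bar V(a)$, and call the result $\Gamma'$. Row sums are at most $B_i(a)\le P_i(a)$, so the erased mass is at most $\eta\sum_a\bar V(a)$. By (5), this bound has expectation $\eta$.

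(b) Erase the columns with $\sum_a\Gamma'(a,b)<\eta\,\bar\omega(b)R^i(b)$. The erased mass is at most $\eta\sum_b\bar\omega(b)R^i(b)$, again of expectation $\eta$.

(c) Erase the entries with $R(ab)>(W/\eta)R_i(a)R^i(b)$. This set is deterministic, and its $R$-mass is at most $\eta$ by Markov's inequality. Since $\Gamma(a,b)\le\bar\omega(b)R(ab)$, the expected erased mass is at most $\eta$.

The remainder $\Gamma''$ is determined by $\bar\omega$, and $\mathbb E\|\Gamma-\Gamma''\|\le3\eta$.

**The remainder is stable under thinning.** Every nonzero row of $\Gamma'$ has $\bar V(a)>0$ and $P_i(a)/\bar V(a)\ge\eta$. Also $\Gamma'(a,b)\le\bar\omega(b)Q(ab)$. So every column that survives (b) has
$$\pi(b)\ge\eta\sum_a\Gamma'(a,b)\ge\eta^2\,\bar\omega(b)R^i(b).$$
With (c), every nonzero entry of $\Gamma''$ satisfies
$$\Gamma''(a,b)\le\frac W\eta\,\bar\omega(b)R_i(a)R^i(b)\le\frac{W}{\eta^3}\,R_i(a)\,\pi(b).$$
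Let $Y_a=\sum_b(\xi_b-1)\Gamma''(a,b)$. Row $a$ of $\Gamma''$ sums to at most $B_i(a)\le R_i(a)$, so (6) gives
$$\mathbb E[Y_a^2\mid\bar\omega]\le\frac{2kW}{m\eta^3}R_i(a)^2\le\eta^2R_i(a)^2.$$
Hence $\mathbb E\sum_a|Y_a|\le\eta$. Finally,
$$\sum_b\omega_i(b)B(ab)\ge\sum_b\xi_b\Gamma''(a,b)=\sum_b\Gamma''(a,b)+Y_a.$$
Together with (7), this yields
$$\Delta_i\le\Delta_{i+1}+\|\Gamma-\Gamma''\|+\sum_a|Y_a|.$$
Taking expectations ends the proof. ∎

### I.3 Proof of Lemma 3

Expectations in this proof are over the branching process. We use one identity. Let $\zeta$ be Poisson$(\beta)$, and let $(X_j,Y_j)_{j\ge0}$ be i.i.d. nonnegative pairs independent of $\zeta$. For nonnegative $\varphi$,
$$\mathbb E\Big[\Big(\sum_{j=1}^\zeta X_j\Big)\varphi\Big(\sum_{j=1}^\zeta Y_j\Big)\Big]=\beta\,\mathbb E\Big[X_0\,\varphi\Big(Y_0+\sum_{j=1}^\zeta Y_j\Big)\Big].\tag{8}$$
It follows from symmetry and $l\Pr[\zeta=l]=\beta\Pr[\zeta=l-1]$.

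Write $v_i=V_i(x_{\le i})$ and $r_i=Q_i(x_{\le i})/v_i$. For one particle at $x_{\le i}$, let $C_i$ count its descendants of depth $d$, and let $C_i^x$ count those at $x$. Offspring means telescope along every path of positive scores, and other paths carry no particles. Hence $\mathbb E\,C_i\le r_i$.

We claim that for every $c>0$,
$$\mathbb E\,\frac{C_i^x}{c+C_i}\ge\frac{Q(x)/v_i}{c+\sum_{j=i}^dr_j}.\tag{9}$$
For $i=d$, both sides equal $1/(c+1)$. For $i<d$, apply (8) to the children at $x_{\le i+1}$, conditionally on the descendants of the other children. This gives
$$\mathbb E\,\frac{C_i^x}{c+C_i}=\frac{v_{i+1}}{v_i}\,\mathbb E\,\frac{C_{i+1}^x}{c+\widetilde C_i+C_{i+1}},$$
where $\widetilde C_i$ is a copy of $C_i$ independent of $(C_{i+1}^x,C_{i+1})$. The last fraction is convex and nonincreasing in $\widetilde C_i$. By Jensen's inequality, replacing $\widetilde C_i$ by $r_i$ gives a lower bound. The induction hypothesis with $c+r_i$ then proves (9).

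Apply (8) once more to the Poisson$(\nu)$ root particles, with $\varphi(y)=1/y$ and $\varphi(0)=0$. The whole population of depth $d$ has mean at most $\nu/V_0$. The same use of Jensen's inequality, followed by (9), gives
$$G^\circ(x)\ge\nu\,\mathbb E\,\frac{C_0^x}{\nu/V_0+C_0}\ge\frac{\nu\,Q(x)/V_0}{\nu/V_0+\sum_{j=0}^dr_j},$$
which is the claim. ∎

### I.4 Proof of Theorem 1

Normalise $F=Q$. Put
$$A=\min\{Q,\Lambda P,\Lambda R\},\qquad D_i=\sum_a(A_i(a)-V_i(a))_+.$$
Lemma 2 applies to $B=A/\Lambda$. Since $Q\ge\Lambda B$, we have $D_i\le\Lambda\Delta_i$. Therefore
$$\mathbb E\sum_{i=0}^dD_i\le2\Lambda d(d+1)\eta=\frac\varepsilon4,\qquad \mathbb E\,\|V_i\|=1,\tag{10}$$
the second identity by (5).

**Without the cap.** Define $u_i(a)=\min\{1,\,V_0Q_i(a)/(\nu V_i(a))\}$, and set $u_i(a)=1$ when $V_i(a)=0$. Since $A\le Q$, Lemma 3 gives
$$(A(x)-G^\circ(x))_+\le A(x)\sum_{i=0}^du_i(x_{\le i}).$$
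This also holds, trivially, if a prefix of $x$ has score zero. Now use $A_i\le(A_i-V_i)_++V_i$, together with $u_i\le1$ and $V_iu_i\le V_0Q_i/\nu$. We obtain
$$\|(A-G^\circ)_+\|\le\sum_iD_i+\frac{(d+1)V_0}{\nu}.$$

**With the cap.** Given the pools, the expected number of particles is at most $(\nu/V_0)\sum_i\|V_i\|$.

- If $V_0\ge\varepsilon/4$, Markov's inequality shows that the cap is exceeded with probability at most $4\nu\sum_i\|V_i\|/(\varepsilon L)$. Otherwise the capped and uncapped routines agree.
- If $V_0<\varepsilon/4$, then $\|(A-G)_+\|\le\|A\|\le D_0+\varepsilon/4$.

In both cases,
$$\|(A-G)_+\|\le\sum_iD_i+\frac{(d+1)V_0}\nu+\frac\varepsilon4+\frac{4\nu}{\varepsilon L}\sum_i\|V_i\|.$$
By (1) and (10), each of the four terms has expectation at most $\varepsilon/4$. This proves (2).

**Total variation.** Let $A'=\min\{Q,P,R\}\le A$. From $P-A'\le(P-Q)_++(P-R)_+$ we get
$$\|A'\|\ge1-\mathrm{TV}(P,Q)-\mathrm{TV}(P,R).$$
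Both $P$ and $Q$ dominate $A'$, so each is within $1-\|A'\|+\|(A-G)_+\|$ of $G$. This proves (3).

**Cost.** Iteration $i$ of training evaluates $F$ at most $mks_{i+1}$ times, and $V_0$ is computed once. A draw expands at most $L$ particles, each with at most $k\max_{i\ge1}s_i$ evaluations. The stated bounds follow from $\mathbb E s_i\le2m$. ∎

### I.5 Proof of Theorem 2

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the first $\lfloor T\rfloor+1$ estimates $\hat\mu$ at every cut are accurate to within $\gamma/4$. We work on this event.

**Number of rounds.** Fix a cut. Write $S=S_i$, $\rho=P/S$, $w^*=\min\{1,\rho/K\}$ and $\bar w=\mathbb E_Sw$. The measure $P^*=Kw^*S$ is dominated by $P$, and
$$\|P-P^*\|\le P[\rho>K]\le W/K=\gamma/8.$$
Let $\mathrm{kl}$ be the KL divergence between Bernoulli distributions, and define
$$\Psi=K\,\mathbb E_S\,\mathrm{kl}(w^*\|w)\ge0.$$
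Initially $w=1/K$, and $\mathrm{kl}(p\|1/K)\le p\log(Kp)+2/K$. So initially
$$\Psi\le\mathbb E_P\log\rho+2\le\log W+2.\tag{11}$$

Consider an update, with $g=h-\hat\mu+\gamma/2$ and $\alpha=\gamma/4$. Accuracy of $\hat\mu$ and the WLA give $\mathbb E_Pg\ge\alpha$ and $\mathbb E_Ng\le-\alpha$. As $h$ takes values in $[0,1]$, it follows that $|g|\le1$.

Up to a term free of $H$, $\mathrm{kl}(w^*\|w)$ equals $\log(1+e^H)-w^*H$. Adding $\alpha g$ to $H$ changes it by
$$\log\big(1+w(e^{\alpha g}-1)\big)-\alpha w^*g\le w(\alpha g+\alpha^2)-\alpha w^*g.$$
Thus $\Psi$ changes by at most
$$K\bar w\,\alpha\,(\mathbb E_Ng+\alpha)-\alpha\,\big(\mathbb E_Pg-\|P-P^*\|\big)\le-\gamma^2/32.$$
With (11), there are at most $T$ updates, and (11) holds throughout.

**Acceptance probability.** Let $p=\|P^*\|\in[7/8,1]$. Joint convexity of $\mathrm{kl}$ gives
$$\log W+2\ge K\,\mathrm{kl}(p/K\,\|\,\bar w)\ge p\log\frac p{K\bar w}-p.$$
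Hence $K\bar w\ge\frac78e^{-23/7}W^{-8/7}\ge1/(32W^2)$, that is, $\bar w\ge1/\kappa$.

**Accuracy.** Let $N\propto w_iS_i$ be the final fake at cut $i$, so that $\mathrm{TV}(P,N)\le\tau$. At cut $0$ we have $N=P$ and $\bar w=1$. Let $z(a,\sigma)$ be the right-hand side of (4) divided by $J\bar w$. Over the landmarks,
$$P_i(a)\,\mathbb E\,z(a,\sigma)=N_{i+1}(a\sigma),\qquad \mathrm{Var}\,z(a,\sigma)\le\frac\kappa J\,\mathbb E\,z(a,\sigma).$$
The triangle and Cauchy–Schwarz inequalities give
$$\mathbb E\sum_{a,\sigma}P_i(a)\,\big|P(\sigma\mid a)-z(a,\sigma)\big|\le2\tau+\sqrt{k\kappa/J}.$$
Normalising a nonnegative vector at most doubles its $\ell_1$ distance to a probability vector. So the same quantity bounds $\mathbb E\sum_aP_i(a)\,\mathrm{TV}(P(\cdot\mid a),G(\cdot\mid a))$.

Couple $P$ and $G$ one feature at a time, and sum over the position of the first disagreement. This gives
$$\mathbb E\,\mathrm{TV}(P,G)\le2d\tau+d\sqrt{k\kappa/J}\le2d\tau+\varepsilon.$$
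The evaluation count is read off (4). ∎

### I.6 Proof of Theorem 3

For $f:\{0,1\}^{d-s}\to\{0,1\}^s$, let $P$ be uniform on the graph $\{(u,f(u))\}$, and let $h$ be the indicator of this graph. We call $u$ the *key* of a word. With $F=e^{2dh}$, the distance $\mathrm{TV}(P,Q)$ is the $Q$-mass off the graph, which is at most $2^se^{-2d}\le2^{-d}$.

**Width.** For $i\le d-s$, we have $P_i(a)=2^{-i}$ and $P(ab)\le2^{s-d}$. The sum in Definition 2 is then at most
$$2^{s-d+i}\sum_{b:\,P^i(b)>0}\ \sum_a\frac{P(ab)}{P^i(b)}\le2^s.$$
For $i>d-s$, the matrix has at most $2^s$ columns, and the argument of Lemma 1 applies.

**Lower bound.** Draw $f$ uniformly. Let $\mathcal U$ be the set of keys observed or queried during training, so $|\mathcal U|\le t$. Let $E$ be the part of the graph whose keys lie outside $\mathcal U$. Then $P(E)\ge1-t\,2^{-d/2}$.

Condition on training and on the restriction of $f$ to $\mathcal U$. The other values of $f$ remain independent and uniform. Count the generator's output as one more query, and consider the run in which every query with key outside $\mathcal U$ is answered $h=0$, stopped after $q+1$ queries.

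This run is independent of the unexposed values of $f$, so each of its queries lies in $E$ with probability at most $1/W$. It coincides with the true run up to and including the first query in $E$. Hence the output lies in $E$ with probability at most $(q+1)/W$.

Since $\mathrm{TV}(P,G)\ge P(E)-G(E)$, the stated bound holds on average over $f$, and therefore for some $f$. ∎
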